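# How Much Harder Is Transductive Regression than PAC Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dughmi, Kalayci and York conjectured that agnostic transductive learning and agnostic PAC learning have essentially the same sample complexity for most natural losses. The general conversion of PAC learners into transductive learners costs a factor of $1/\epsilon$, and attempts to remove this factor have concentrated on classification. We determine the true cost for real-valued regression, up to logarithmic factors. It depends on the smoothness of the loss. Let $\lambda(\epsilon)$ be the largest scale at which the loss is everywhere within $\epsilon$ of linear, and let $G(\epsilon)=\lambda(\epsilon)/\epsilon$. For a family of convex losses that includes all the usual ones, we prove matching bounds.

1. For every hypothesis class, the transductive sample complexity exceeds the PAC sample complexity by a factor of at most $G(\epsilon)\,\mathrm{polylog}(1/\epsilon)$. This factor is polylogarithmic when the loss has a kink, and it is always $\tilde O(\epsilon^{-1/2})$.
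2. For every differentiable loss in the family, the factor $G(\epsilon)$ is necessary, and the conjecture is false. The gap is $\epsilon^{-1/2}$ for least squares. For the loss $|t|^q$ with $1<q\le2$ it is $\epsilon^{-(1-1/q)}$, and Lipschitz functions of sufficiently many variables attain it.

The main step is a PAC lower bound against improper learners, in which informative points are hidden among decoys drawn from a random marginal.

## 1 Introduction

A PAC learner [22] is trained and tested on independent draws from an unknown distribution. A transductive learner [14] faces a sample chosen by an adversary, and must predict each label from all the others. The second model is combinatorial, and it has supplied many of the best PAC learners known. It is therefore important to know when passing through it loses nothing.

Dughmi, Kalayci and York [10] studied this question in the agnostic setting. They showed that PAC learning is essentially no harder than transductive learning for bounded losses, and they proved the converse for binary classification. Their Conjecture 1 asserts the converse for most natural label spaces and losses. The only general bound in that direction, due to Asilis et al. [4], loses a factor of $1/\epsilon$.

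We show that for regression the answer is usually strictly between equivalence and $1/\epsilon$. The worst-case ratio of the two sample complexities is given, up to logarithms, by one formula involving the modulus of continuity of the derivative of the loss.

### 1.1 Background

Fix a domain $\mathcal X$, a label set $\mathcal Y=[-B,B]$, a class $\mathcal H\subseteq[-1,1]^{\mathcal X}$, and a loss $\ell(p,y)=\varphi(p-y)$. Learners predict in $\mathcal Y$, and they may be improper and randomized.

For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y)$. The *excess risk* of $f$ is $L_{\mathcal D}(f)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. We write $m_{\rm PAC}(\epsilon,\delta)$ for the least number of i.i.d. examples from which some learner attains excess risk at most $\epsilon$ with probability $1-\delta$, for every $\mathcal D$.

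The *transductive error* of a learner $A$ on a sample $S=((x_i,y_i))_{i\le n}$ is
$$\frac1n\sum_{i=1}^n\ell\big(A(S_{-i})(x_i),y_i\big)-\inf_{h\in\mathcal H}\frac1n\sum_{i=1}^n\ell(h(x_i),y_i),$$
where $S_{-i}$ omits the $i$-th example. We write $m_{\rm Tr}(\epsilon)$ for the least $n_0$ such that some learner has error at most $\epsilon$ on every sample of size at least $n_0$. Following [10], the models are *essentially equivalent* if each sample complexity bounds the other after scaling $\epsilon$ and $\delta$ by a constant and adding a class-independent polynomial in $1/\epsilon$ and $1/\delta$.

In the realizable setting, equivalence holds for bounded pseudometric losses [1, 10]. For agnostic binary classification it holds by [10], and Mathiasen, Qian and Zhivotovskiy [16] have since used leave-one-out bounds to obtain an optimal PAC learner. Dewasurendra [9] proved equivalence up to logarithms for multiclass classification, matching the PAC rates of [8, 17]. For real-valued prediction, leave-one-out oracle inequalities appear in [12, 18]. We know of no earlier comparison of the two models for general regression classes that improves on $1/\epsilon$.

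The closest work on the PAC side is that of Rakhlin, Sridharan and Tsybakov [19]. For squared loss and classes of entropy $\epsilon^{-p}$ with $p>2$, they prove an upper bound of order $n^{-1/p}$, and a lower bound of order $n^{-1/(p-1)}$ for a product class. In sample complexity, these bounds also differ by a factor of $1/\epsilon$.

### 1.2 Our Results

We address the following question.

> *Given a regression loss, how many more examples can a transductive learner need than a PAC learner for the same class?*

Let $\varphi:\mathbb R\to[0,\infty)$ be convex with $\varphi(0)=0$, and let $\varphi'$ denote its right derivative. We call the loss **standard** if there is $r\ge1$ such that $B\ge6r$, $\varphi'(-r)<0<\varphi'(r)$, $\varphi'$ is Lipschitz on the *tails* $[-2B,-r]$ and $[r,2B]$, and one of the following holds.

- **(L)** $\varphi'$ is constant on each tail.
- **(E)** $e^{-\alpha\varphi}$ is concave on $[-2B,2B]$ for some $\alpha>0$.

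Case (L) places no smoothness or curvature condition on $\varphi$ inside $(-r,r)$. Define
$$w(s)=\sup\{\varphi'(t')-\varphi'(t):\ -2B\le t\le t'\le 2B,\ t'-t\le s\}.$$
Let $\lambda=\lambda(\epsilon)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\lambda\,w(\lambda)\le\epsilon$, and set
$$G(\epsilon)=\lambda(\epsilon)/\epsilon .$$
All of the following losses are standard once $B$ is a large enough constant.

| Loss | Order of $G(\epsilon)$ |
|---|---|
| absolute, quantile, insensitive (support vector) | $1$ |
| $\lvert t\rvert^q$ with $1<q<2$ | $\epsilon^{-(1-1/q)}$ |
| squared, $\lvert t\rvert^q$ with $q>2$, Huber, expectile, log-cosh | $\epsilon^{-1/2}$ |

**Informal Theorem 1.** *For every standard loss and every class, transductive learning needs at most $G(\epsilon)\,\mathrm{polylog}(1/\epsilon)$ times as many examples as PAC learning.*

Thus the conjecture of [10] holds up to logarithms for every standard loss with a kink. For every other standard loss it fails.

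**Informal Theorem 2.** *For every differentiable standard loss, $G(\epsilon)\to\infty$, and some classes need $\Omega(G(\epsilon))$ times as many examples in the transductive model as in the PAC model.*

The formula has a short explanation. Consider all functions of magnitude about $\epsilon$ on $k$ points. With random labels, a transductive learner trails the best of them by about $\epsilon$ until $n\approx k$. A PAC learner with $m$ examples has already seen the test point with probability about $m/k$. When it has, it can move its prediction by $\lambda$ toward the observed label while paying only $\epsilon$ for curvature. It gains about $\lambda m/k$, which cancels its deficit as soon as $m\approx k/G(\epsilon)$. The use of repeated points to gain a small advantage goes back to weak learning [13].

The harder task is to show that no PAC learner does better, on any class. A learner that recognized which repeated points have informative labels could move much farther than $\lambda$. Our decoys prevent this.

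Sections 2 and 3 prove Informal Theorems 1 and 2, respectively. Appendix B treats binary labels, where the gap is $\epsilon^{-1/2}$ for the logistic and exponential losses and $1/\epsilon$ for the hinge loss.

## 2 An Upper Bound for Every Class

Fix a standard loss. The letters $c,C$ denote positive constants that depend only on $\varphi,r,B$ and may change between occurrences. We assume that $\epsilon$ is smaller than such a constant, and write $\Lambda=\ln(1/\epsilon)$ and $G=G(\epsilon)$.

**Theorem 1.** *For every $\mathcal H\subseteq[-1,1]^{\mathcal X}$,*
$$m_{\rm Tr}(C\epsilon)\le C\,G(\epsilon)\,\ln^6(1/\epsilon)\,\Big(m_{\rm PAC}(\epsilon,\epsilon)+\frac1\epsilon\Big).$$

We first record some properties of the loss. Let $L$ bound $|\varphi'|$ on $[-2B,2B]$, and let $c_0=\min\{\varphi'(r),-\varphi'(-r)\}$. Let $\kappa$ be the Lipschitz constant of $\varphi'$ on the tails, so that $\kappa=0$ in case (L). Since $w(2s)\le2w(s)$, maximality of $\lambda$ gives
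$$\epsilon/4<\lambda w(\lambda)\le\epsilon,\qquad\text{that is,}\qquad \frac1{4w(\lambda)}<G\le\frac1{w(\lambda)}.\tag{1}$$

Next, for every $0<W\le2$ there is $t\in[-r-2,r]$ with
$$\varphi'(t+W)-\varphi'(t)\ge c\,\max\{w(W),W\}.\tag{2}$$
Indeed, let $w_0$ be the supremum of the left side over these $t$. Covering $[-r,r]$ by at most $4r/W$ intervals of length $W$ gives $w_0\ge c_0W/(2r)$. An interval of length at most $W$ that starts outside $[-r-2,r]$ lies in a tail. Hence $w(W)\le\max\{w_0,\kappa W\}\le Cw_0$.

By (1) and (2), $c\le G\le C\epsilon^{-1/2}$ and $G(\epsilon)\le4G(\epsilon/3)$. Moreover, $G$ is bounded if $\varphi'$ has a jump in $[-r,r]$, and tends to infinity otherwise.

Now round every hypothesis toward zero to the grid $\Gamma=\epsilon\mathbb Z\cap[-1,1]$, which has at most $3/\epsilon$ elements. This changes every loss by at most $L\epsilon$. For the rest of this section, $\mathcal H$ denotes the rounded class. Let $m$ be the larger of $\lceil1/\epsilon\rceil$ and the original $m_{\rm PAC}(\epsilon,\epsilon)$, which we may assume finite. The loss is bounded, so for some constant $C_1$:

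$$\text{some learner with $m$ examples has expected excess risk at most $C_1\epsilon$ for every $\mathcal D$.}\tag{3}$$

A **cube** of dimension $k$ consists of points $x_1,\dots,x_k$ and values $u_i<v_i$ such that $\mathcal H$ realizes every pattern in $\prod_i\{u_i,v_i\}$ on these points. Its *gaps* are the numbers $v_i-u_i$. Let $d(a)$ be the largest dimension of a cube whose gaps are all at least $a$. Two-valued dimensions of this kind appear in [3, 20].

We show that (3) rules out large cubes, and that a class without large cubes has a good transductive learner. Wide gaps are handled by a classical argument, given in Appendix A.

**Lemma 2.** *There is a constant $C_2$ such that $d(C_2\sqrt\epsilon)\le Cm\epsilon$.*

Set $a_0=4$ in case (L), and $a_0=C_2\sqrt\epsilon$ otherwise. Since $d(4)=0$, in both cases
$$\kappa a_0^2\le C\epsilon\qquad\text{and}\qquad d(a_0)\le Cm\epsilon^2/a_0^2.\tag{4}$$
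The next lemma is the main step.

**Lemma 3.** *There is a constant $K\ge1$ with the following property. If $2K\epsilon\le a\le a_0/2$, then every cube with all gaps in $[a,2a]$ has dimension at most $C\,G\Lambda^2m\,\epsilon^2/a^2$.*

Let $a_j=2^{-j}a_0$, and let $J$ be the last index with $a_J\ge2K\epsilon$. Then $J\le C\Lambda$ and $a_J<4K\epsilon$.

**Lemma 4.** *If $d(a_j)\le n\epsilon^2/(a_j^2\Lambda^4)$ for all $0\le j\le J$, then some learner has transductive error at most $C\epsilon$ on every sample of size $n$.*

We deduce Theorem 1 before proving the lemmas. Take a cube with gaps at least $a_j$, and group its coordinates according to the dyadic range of their gaps. Each group is again a cube. By (4), Lemma 3, and summation of a geometric series,
$$d(a_j)\le d(a_0)+\sum_{i=1}^jC\,G\Lambda^2m\,\frac{\epsilon^2}{a_i^2}\le C\,G\Lambda^2m\,\frac{\epsilon^2}{a_j^2}.$$
Thus Lemma 4 applies to every $n\ge CG\Lambda^6m$, which proves the theorem.

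### 2.1 Proof of Lemma 3: Wells and Decoys

We need two constructions. The first is a label distribution for a single point. Tilting it rewards a hypothesis that moves from $u$ to $v$. However, a learner that expects only a slight tilt gains almost nothing, wherever it predicts.

**Claim 5 (Wells).** *Let $u<v$ lie in $[-1,1]$ with $a\le v-u\le2a$, and let $W=\max\{a,\lambda\}$. There are distributions $\nu_\xi$ on $\mathcal Y$, affine in $\xi\in[-1,1]$, such that $\Delta_\xi(p)=\mathbb E_{y\sim\nu_\xi}[\ell(p,y)-\ell(u,y)]$ satisfies:*

*(a) $\Delta_\xi(v)\le\epsilon+4\kappa a^2-c\,\xi a$ for all $\xi\ge0$;*

*(b) $\Delta_\xi(p)\ge-\epsilon$ for all $p\in\mathcal Y$, provided $|\xi|\le c\,\epsilon/W$.*

*Proof.* Choose $t$ as in (2), and let $\theta=\epsilon/(4Ww(W))$. By (1), $\theta\le1$. Consider the four labels
$$y^\pm=u\pm(r+2),\qquad z^+=u-t,\qquad z^-=u-t-W,$$
all of which lie in $\mathcal Y$. Give weight $1$ to each of $y^\pm$ and weight $\theta$ to each of $z^\pm$.

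The right derivative of the weighted loss at $p=u$ has magnitude at most $4L$. We have $\varphi'(u-y^+)\le-c_0$ and $\varphi'(u-y^-)\ge c_0$. Hence adding weight at most $4L/c_0$ to one of $y^\pm$ makes this derivative zero. Let $A\in[2,C]$ be the resulting total weight and $\nu_0$ the normalized distribution. Put
$$\nu_\xi=\nu_0+\frac\xi A(\delta_{y^+}-\delta_{y^-}).$$
This is a probability distribution, and
$$\Delta_\xi(p)=\Delta_0(p)-\xi\,(T(p)-T(u)),\qquad T(p)=\frac{\varphi(p-y^-)-\varphi(p-y^+)}A.$$
The function $\Delta_0$ is convex with $\Delta_0(u)=\Delta_0'(u)=0$, and $T$ is $L$-Lipschitz on $\mathcal Y$.

For (a), note that the residuals $p-y^\pm$ stay in the tails when $p\in[u,v]$. Therefore $T(v)-T(u)\ge2c_0a/A$, and
$$\Delta_0(v)\le2a\,\big(\Delta_0'(v)-\Delta_0'(u)\big)\le2a\,\big(2\kappa a+\theta\,w(2a)\big)\le4\kappa a^2+\epsilon .$$

For (b), the label $z^+$ raises $\Delta_0'$ by at least $c\,\theta w(W)/A$ between $u$ and $u+W$. The label $z^-$ does the same between $u-W$ and $u$. So for $s=c\,\epsilon/W$ with a suitable $c\le1$, we have $\Delta_0(p)\ge s(|p-u|-W)$ for all $p$. If $|\xi|\le s/L$, then $\Delta_\xi(p)\ge-sW\ge-\epsilon$. ∎

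The second construction keeps the learner's estimate of the tilt small. Fix $k\ge1$ and $b\in(0,\frac12]$, and let $\tau=m/k$. Draw $\sigma$ uniformly from $\{\pm1\}^k$. If $m<k$, also draw an independent probability vector
$$\pi\sim\mathrm{Dirichlet}(\gamma,\dots,\gamma),\qquad\gamma=(m+1)/k\le1.$$
Given these parameters, make $m+1$ independent draws. Each has a type, a location in $[k]$, and a coin in $\{\pm1\}$.

- A *signal* has a uniform location $i$ and a coin of mean $b\sigma_i$.
- A *decoy* has a location drawn from $\pi$ and a fair coin.

If $m<k$, each draw is a signal or a decoy with equal probability. If $m\ge k$, all draws are signals. The first $m$ draws are the training draws. The last is the test draw, and $I$ denotes its location. Define
$$M=\mathbb E\big[\sigma_I\cdot\mathbf 1\{\text{the test draw is a signal}\}\ \big|\ \text{all locations and the training coins}\big].$$
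The conditional mean of the test coin is $bM$.

**Claim 6 (Decoys).** *With probability at least $1-2\epsilon$,*
$$|M|\le C\big(b^2\tau+b\Lambda\min\{\tau,\sqrt\tau\}\big).$$

Without decoys, a single training draw at $I$ would give $|M|=b$, however small $\tau$ is.

*Proof.* Suppose first that $m\ge k$. Let $\Sigma$ be the sum of the training coins at $I$. Then $M=\tanh(\Sigma\operatorname{artanh}b)$, so $|M|\le2b|\Sigma|$. Given $\sigma$ and $I$, the variable $\Sigma$ is a sum of $m$ independent terms in $[-1,1]$, each with mean $b\sigma_I/k$ and second moment $1/k$. Bernstein's inequality gives $|\Sigma|\le b\tau+3\Lambda\sqrt\tau$ with probability at least $1-2\epsilon$.

Now suppose that $m<k$. We show that $|M|\le Cb\tau$ always. By the tower property, we may also condition on the types of all draws located away from $I$. Let $n'$ of those be decoys, and let $N$ be the number of training draws at $I$.

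Write $x^{(j)}=x(x+1)\cdots(x+j-1)$. By the Dirichlet moment formula, a sequence of $D$ decoys takes prescribed locations, $D_i$ of them equal to $i$, with probability $\prod_i\gamma^{(D_i)}/(k\gamma)^{(D)}$.

Take as a baseline the assignment of types in which all $N+1$ draws at $I$ are decoys. Compare it with an assignment in which the signals at $I$ are the test draw and a given set $U$ of $t$ training draws. The two assignments have the same prior probability. The ratio of the probabilities they give to the observed locations is
$$k^{-(t+1)}\prod_{l=N-t}^{N}\frac{k\gamma+n'+l}{\gamma+l}\ \le\ \frac{(2\gamma)^{t+1}}{\gamma\cdot N!/(N-t)!},$$
because $n'+N\le m<k\gamma$. Summing over the $\binom Nt$ choices of $U$ gives at most $2(2\gamma)^t/t!$.

Given $\sigma_I$, the coins $\xi_j$ contribute the further likelihood ratio $\prod_{j\in U}(1+b\sigma_I\xi_j)$, and
$$\Big|\mathbb E_{\sigma_I}\Big[\sigma_I\prod_{j\in U}(1+b\sigma_I\xi_j)\Big]\Big|\le\frac{(1+b)^t-(1-b)^t}2.$$
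The denominator in Bayes' rule is at least the weight of the baseline. Therefore
$$|M|\le\sum_{t\ge0}\frac{(2\gamma)^t}{t!}\big((1+b)^t-(1-b)^t\big)=e^{2\gamma(1+b)}-e^{2\gamma(1-b)}\le4e^3\gamma b.$$
Finally, $\gamma\le2\tau$. ∎

*Proof of Lemma 3.* Take a cube $(x_i,u_i,v_i)_{i\le k}$ with $k\ge1$ and gaps in $[a,2a]$. Let $\nu^i_\xi$ and $\Delta^i_\xi$ be given by Claim 5 for the pair $(u_i,v_i)$. Set $b=K\epsilon/a\le\frac12$, where $K$ is chosen below.

Turn a draw with location $i$ and coin $\xi$ into the example $(x_i,y)$ with $y\sim\nu^i_\xi$. Given $\sigma$ and $\pi$, these examples are i.i.d., so (3) applies. Since $\nu_\xi^i$ is affine in $\xi$, the test label has law $\nu^I_{bM}$ conditionally on all locations, the training coins and the training labels.

Suppose for a contradiction that $b^2\tau G\Lambda^2\le\eta$, for a small constant $\eta$ chosen after $K$. We may bound the minimum in Claim 6 by either of its terms. Since $G\ge c$, with probability at least $1-2\epsilon$ we have both
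$$|M|\le C\sqrt\eta\qquad\text{and}\qquad|M|\le\frac{C\eta}{bG}.$$
The first gives $b|M|\le CK\sqrt\eta\,\epsilon/a$, and the second gives $b|M|\le C\eta\,\epsilon/\lambda$. For small enough $\eta$, Claim 5(b) therefore applies with $\xi=bM$. On the remaining event, loss differences are at most $2BL$. So the output $f$ of any learner satisfies
$$\mathbb E\big[\ell(f(x_I),y)-\ell(u_I,y)\big]\ge-\epsilon-4BL\epsilon.$$

Let $h_\sigma\in\mathcal H$ equal $v_i$ at $x_i$ if $\sigma_i=1$, and $u_i$ otherwise. With probability at least $\frac14$, the test draw is a signal and $\sigma_I=1$. On this event the conditional mean of $\ell(h_\sigma(x_I),y)-\ell(u_I,y)$ is $\Delta^I_b(v_I)$. Otherwise it is $0$ or $\Delta^I_0(v_I)$. By Claim 5(a) and (4),
$$\mathbb E\big[\ell(h_\sigma(x_I),y)-\ell(u_I,y)\big]\le C\epsilon-c\,ab=(C-cK)\epsilon.$$
The constants in the last two displays do not depend on $K$. For large $K$, the expected excess risk thus exceeds $C_1\epsilon$, contradicting (3).

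Hence $b^2\tau G\Lambda^2>\eta$. This rearranges to $k<(K^2/\eta)\,G\Lambda^2m\,\epsilon^2/a^2$. ∎

### 2.2 Proof of Lemma 4: Covering and Chaining

Fix the unlabeled points $x_1,\dots,x_n$. Call two functions *$a$-far* if they differ by at least $a$ on more than $\epsilon^2n$ of the indices. The following counting argument adapts that of Alon et al. [2].

**Claim 7.** *If $d(a)\le D$ for a real number $D\in(0,n]$, then every pairwise $a$-far set $F\subseteq\mathcal H$ satisfies*
$$\ln|F|\le C\Lambda D\ln\frac{9en}{D\epsilon^2}.$$

*Proof.* Let $N(F)$ count the cubes with gaps at least $a$ that $F$ realizes on subsets of the indices. We include the empty cube, and count different choices of values separately. Put $Q=36/\epsilon^4$. We show by induction that $N(F)\ge|F|^{1/\log_2Q}$. This is clear when $|F|=1$.

Let $|F|\ge2$. By averaging, there is an index $i$ at which at least $\epsilon^2|F|^2/4$ pairs differ by at least $a$. Write $F_u=\{f\in F:f(x_i)=u\}$. Since $|\Gamma|\le3/\epsilon$, there are $u,v$ with $v-u\ge a$ and $|F_u||F_v|\ge|F|^2/Q$. In particular, both sets have size at least $|F|/Q$.

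No cube of $F_u$ or $F_v$ uses the index $i$. A cube common to both extends along $i$ to a further cube of $F$. Thus
$$N(F)\ge N(F_u)+N(F_v)\ge2(|F|/Q)^{1/\log_2Q}=|F|^{1/\log_2Q}.$$
On the other hand, $N(F)\le\sum_{l\le D}\binom nl|\Gamma|^{2l}\le(en|\Gamma|^2/D)^D$. ∎

Let $F_j$ be a maximal pairwise $a_j$-far subset of $\mathcal H$. Claim 7 with $D=n\epsilon^2/(a_j^2\Lambda^4)$ gives
$$\ln|F_j|\le\frac{Cn\epsilon^2}{a_j^2\Lambda^2}.\tag{5}$$

We use two guarantees for the exponentially weighted average of $N$ experts over $n$ rounds [7, Chapters 2 and 3].

- If the loss is convex, and in each round the experts' losses lie in an interval of length $R$, the regret is at most $R\sqrt{(n/2)\ln N}$.
- If the loss is $\alpha$-exp-concave, the regret is at most $(\ln N)/\alpha$.

Algorithm 1 arranges these forecasters in a tree, as in [6]. The use of exp-concavity at the coarsest scale follows [11].

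> **Algorithm 1: A transductive learner from covers**
>
> **Data:** The labeled examples $S_{-i}$ and the test point $x_i$.
>
> 1. Choose $F_0,\dots,F_J$ as a function of the multiset of all $n$ unlabeled points.
> 2. Below a root, form a tree whose level-$j$ nodes are the sequences $(g_0,\dots,g_j)\in F_0\times\dots\times F_j$.
> 3. Give each node a center. Set $\tilde g_0=g_0$, and let $\tilde g_{j+1}$ be $g_{j+1}$ clipped pointwise to within $2a_j$ of $\tilde g_j$.
> 4. Define an online forecaster. Each leaf predicts with its center. Every other node predicts with the exponentially weighted average of its children.
>
> **Output:** The root's prediction at $x_i$ after processing the examples that precede it, averaged over all $n!$ orders of the sample.

By convexity, the transductive error is at most $1/n$ times the root's regret against $\mathcal H$, averaged over the orders. We bound this regret for every order.

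Fix $h\in\mathcal H$. By maximality, each $F_j$ contains some $g_j$ that is not $a_j$-far from $h$. Outside at most $(J+1)\epsilon^2n$ indices, $|g_j-h|<a_j$ for all $j$, so no clipping occurs. The total loss of the leaf $(g_0,\dots,g_J)$ therefore exceeds that of $h$ by at most
$$La_Jn+2L(J+1)\epsilon^2n\le C\epsilon n.$$

All predictions below a level-$j$ node lie within $4a_j$ of its center. By (5), its regret against each of its children is at most
$$8La_j\sqrt{(n/2)\ln|F_{j+1}|}\le C\epsilon n/\Lambda.$$
Along the path to our leaf, these regrets sum to at most $C\epsilon n$.

It remains to consider the root. In case (L) it has one child. In case (E) its regret is at most $(\ln|F_0|)/\alpha\le C\epsilon n$, by (5) and $a_0=C_2\sqrt\epsilon$. The total regret is at most $C\epsilon n$, which proves Lemma 4. ∎

## 3 A Matching Separation

We now show that the factor $G(\epsilon)$ in Theorem 1 is necessary.

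**Theorem 8.** *Let the loss be standard and differentiable, and let $K\ge1$. There is a constant $C_K$ such that, for all sufficiently small $\epsilon$ and all $k\ge1$, some class satisfies*
$$m_{\rm Tr}(K\epsilon)>k\qquad\text{and}\qquad m_{\rm PAC}(\epsilon,\delta)\le C_K\Big(\frac k{G(\epsilon)}+\frac1{\epsilon\delta}\Big)\quad\text{for all }\delta\in(0,1).$$

Given any $K$, fix $\epsilon$ with $G(\epsilon)>2C_K$ and let $k\to\infty$. No class-independent additive term can close the resulting gap. So the two models are not essentially equivalent for any such loss.

The same factor appears for a single familiar class.

**Theorem 9.** *Let $\varphi(t)=|t|^q$ with $1<q\le2$, let $B\ge6$, and let $D\ge2+4q/(q-1)$. Let $\mathcal H$ be the class of functions $[0,1]^D\to[-1,1]$ that are $1$-Lipschitz for the sup norm. Up to factors polylogarithmic in $1/\epsilon$,*
$$m_{\rm Tr}(\epsilon)\asymp\epsilon^{-D}\qquad\text{and}\qquad m_{\rm PAC}(\epsilon,\epsilon)\asymp\epsilon^{-(D-1+1/q)}.$$

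Both theorems rest on two lemmas. The first is the transductive lower bound.

**Lemma 10.** *If $\mathcal H$ realizes all of $\{\pm a\}^k$ on $k$ points, where $0<a\le1$, then for every $n\le k$ each learner has transductive error at least $c_0a$ on some sample of size $n$.*

For the PAC upper bound, fix $\mathcal D$ and a base predictor $g:\mathcal X\to[-1,1]$. Let $s(x,y)=\varphi'(g(x)-y)$, and write $\langle s,\psi\rangle=\mathbb E_{\mathcal D}[s(x,y)\psi(x)]$. Convexity gives $L_{\mathcal D}(h)\ge L_{\mathcal D}(g)+\langle s,h-g\rangle$. A move of size at most $\lambda$ has linearization error at most $\lambda w(\lambda)\le\epsilon$. Hence, whenever $|\psi|\le1$,
$$L_{\mathcal D}(g+\lambda\psi)-L_{\mathcal D}(h)\le\epsilon+\lambda\langle s,\psi\rangle-\langle s,h-g\rangle.\tag{6}$$

Given a partition of $\mathcal X$ into $k$ cells and $m$ i.i.d. examples, define the **nudge** $\psi$ as follows. On each cell, it is $-1/L$ times the average of $s$ over the examples in that cell. On cells without examples it is zero. Let
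$$\beta_z=\mathbb E_{\mathcal D}[s\cdot\mathbf 1\{x\in z\}],\qquad V=\sum_{\text{cells }z}|\beta_z|.$$

**Lemma 11.** *The nudge satisfies $\operatorname{Var}\langle s,\psi\rangle\le8L^2/m$. Moreover, for all $a,t>0$,*
$$\mathbb E\big[t\langle s,\psi\rangle+aV\big]\le\frac{La^2}{4t}\Big(1+\frac km\Big).$$

We first deduce Theorem 8. Let $\mathcal X=[k]$ and $\mathcal H=[-a,a]^k$, with $a=2K\epsilon/c_0$. Lemma 10 gives $m_{\rm Tr}(K\epsilon)>k$.

The PAC learner takes $g=0$ and the partition into single points. It outputs $\lambda\psi$, where now $\lambda=\lambda(\epsilon/3)\ge\epsilon G(\epsilon)/12$. By (6), its excess risk is at most
$$\epsilon/3+\lambda\langle s,\psi\rangle+aV.$$
By Lemma 11, the last two terms have mean at most $CK^2\epsilon\,(1+k/m)/G(\epsilon)$. Since $G(\epsilon)\to\infty$, this is at most $\epsilon/3$ once $\epsilon$ is small and $m\ge C_Kk/G(\epsilon)$.

By Chebyshev's inequality and $\lambda^2\le C\epsilon$, these terms exceed their mean by $\epsilon/3$ with probability at most $C/(m\epsilon)$. This is at most $\delta$ when $m\ge C/(\epsilon\delta)$, which proves Theorem 8.

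### 3.1 Proofs of Lemmas 10 and 11

*Proof of Lemma 10.* Use $n$ of the $k$ points. Draw their labels independently from $\{\pm(r+1)\}$, with probabilities chosen so that $\mathbb E\,\varphi'(-y)=0$. Each label is independent of the others, and the prediction $0$ minimizes its expected loss. So every learner has expected leave-one-out loss at least $\mathbb E\,\varphi(-y)$. The hypothesis with $h(x_i)=a\operatorname{sign}(y_i)$ has loss at most $\varphi(-y_i)-c_0a$ at every point. ∎

*Proof of Lemma 11.* Let $\mu_z$ be the mass of cell $z$, and ignore cells of mass zero. The cell contains an example with probability $1-(1-\mu_z)^m\ge m\mu_z/(1+m\mu_z)$. Given that it does, the average of $s$ there has mean $\beta_z/\mu_z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle s,\psi\rangle\le-\frac1L\sum_z\frac{\beta_z^2}{\mu_z+1/m}\le-\frac{V^2}{L(1+k/m)}.$$
Maximizing the resulting quadratic in $V$ gives the bound on the mean.

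For the variance, we use the Efron–Stein inequality in the form $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, where $Z_i$ is computed without example $i$ [5, Theorem 3.1]. Suppose that example $i$ falls in cell $z$, together with $N\sim\mathrm{Bin}(m-1,\mu_z)$ others. Removing it changes $\psi$ only on $z$, and by at most $2/(N+1)$. It therefore changes $\langle s,\psi\rangle$ by at most $2L\mu_z/(N+1)$. Also,
$$\mathbb E\frac1{(N+1)^2}\le\mathbb E\frac2{(N+1)(N+2)}\le\frac2{m^2\mu_z^2}.$$
Each of the $m$ terms is thus at most $8L^2/m^2$. ∎

### 3.2 Proof of Theorem 9: Lipschitz Functions

Here constants may depend on $D$, and $G\asymp\epsilon^{-(1-1/q)}$. Every assignment of values $\pm a$ to a grid of spacing $2a$ extends to a member of $\mathcal H$. Lemma 10 therefore gives $m_{\rm Tr}(\epsilon)\ge c\,\epsilon^{-D}$.

It suffices to prove that $m_{\rm PAC}(C\epsilon,\epsilon)\le C\epsilon^{-D}/G$. After rescaling $\epsilon$, Theorem 1 then supplies the two remaining bounds.

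Let $m=\lceil\epsilon^{-D}/G\rceil$ and $\gamma=\sqrt{\epsilon\lambda}=\epsilon\sqrt G$. Take a $\gamma$-net $\mathcal N\subseteq\mathcal H$ in the uniform norm with $\ln|\mathcal N|\le C\gamma^{-D}$ [15]. Consider the dyadic partitions whose side lengths $a_j$ run from a value in $[\gamma,2\gamma)$ down to a value in $(\epsilon/2,\epsilon]$. The $j$-th has $k_j=a_j^{-D}$ cells. Put
$$\rho_j=a_j\sqrt{1+k_j/m},\qquad\rho=\sum_j\rho_j.$$
Since $D>2$, summing two geometric series gives $\rho\le C(\gamma+\epsilon^{1-D/2}m^{-1/2})\le C\gamma$.

For each $g\in\mathcal N$, compute the nudges $\psi_j$ for these partitions from the same $m$ examples, and set
$$f_g=g+\lambda\sum_j\frac{\rho_j}\rho\,\psi_j.$$

Fix $h\in\mathcal H$ with excess risk at most $\epsilon$, and $g\in\mathcal N$ within $\gamma$ of it. The difference $h-g$ is $2$-Lipschitz and bounded by $\gamma$. Telescoping its values at cell centers writes it as $\sum_je_j$ plus a remainder of size at most $\epsilon$. Here $e_j$ is constant on the cells of the $j$-th partition, and $|e_j|\le a_j$. Let $V_j$ be the value of $V$ for that partition. By (6),
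$$L_{\mathcal D}(f_g)-L_{\mathcal D}(h)\le(1+L)\epsilon+\sum_j\Big(\frac{\lambda\rho_j}\rho\langle s,\psi_j\rangle+a_jV_j\Big).$$

By Lemma 11, the sum has mean at most $\sum_jL\rho_j\rho/(4\lambda)=L\rho^2/(4\lambda)\le C\epsilon$. By the triangle inequality in $L^2$, its standard deviation is at most $\lambda L\sqrt{8/m}$. So it is at most $C\epsilon$ except with probability $C/(m\epsilon)\le\epsilon/2$.

Finally, choose among the predictors $f_g$ using a validation set. By Hoeffding's inequality and a union bound, this loses at most $\epsilon$ with probability $1-\epsilon/2$, given
$$C(\gamma^{-D}+\Lambda)/\epsilon^2\le C\epsilon^{-D-2}G^{-D/2}$$
further examples. The assumption on $D$ says that $G^{D/2-1}\ge c\,\epsilon^{-2}$, so this number is at most $Cm$. ∎

## 4 Conclusion

For standard regression losses, the worst-case cost of replacing the PAC model by the transductive model is $G(\epsilon)$, up to logarithms. The two models nearly coincide for absolute and quantile regression. For least squares, an analysis that passes through worst-case leave-one-out error can lose a factor of $\epsilon^{-1/2}$ in sample complexity, and up to logarithms it never loses more.

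Several questions remain. We have not optimized the logarithms, and our results do not decide the exact form of the conjecture of [10] for losses with a kink. The proof of Theorem 1 uses the PAC learner only to exclude large cubes, so it is not an efficient black-box reduction. It also needs the label range to extend beyond the range of the hypotheses, and it needs one of (L) and (E). Finally, it would be interesting to find the corresponding formula for vector-valued labels, including its dependence on their dimension.

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
2. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
3. M. Anthony, P. Bartlett. Function learning from interpolation. *Combin. Probab. Comput.*, 2000.
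4. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
7. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
8. A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.
9. P. Dewasurendra. Two dimensions govern agnostic multiclass transductive learning. arXiv:2608.25326.
10. S. Dughmi, Y. H. Kalayci, G. York. Is transductive learning equivalent to PAC learning? ALT, 2025.
11. P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
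12. P. Gao, J. Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972.
13. S. Goldman, M. Kearns, R. Schapire. On the sample complexity of weakly learning. *Inform. and Comput.*, 1995.
14. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 1994.
15. A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
16. M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
17. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
18. J. Qian, J. Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043.
19. A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
20. H. U. Simon. Bounds on the number of examples needed for learning functions. *SIAM J. Comput.*, 1997.
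21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. L. Valiant. A theory of the learnable. *Comm. ACM*, 1984.

## A Proof of Lemma 2

This is an application of Assouad's method [21]. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We first construct label distributions $P_u$, for $u\in[-1,1]$, such that
$$\mathbb E_{P_u}[\ell(p,y)-\ell(u,y)]\ge c(p-u)^2\ \text{ for all }p\in\mathcal Y,\qquad H^2(P_u,P_v)\le C(u-v)^2.\tag{7}$$

Let $z=r+1$, and let $\zeta$ have density $f_0(t)=z^{-1}\cos^2(\pi t/(2z))$ on $[-z,z]$. The convex function $R(p)=\mathbb E\,\varphi(p+\zeta)$ has a minimizer $p^*$ with $|p^*|\le z+r$. Its second derivative $R''(p)=\int f_0(t-p)\,d\varphi'(t)$ is continuous.

If $R''(p^*)$ were zero, then $\varphi'$ would be constant on $(p^*-z,p^*+z)$, with value $R'(p^*)=0$. This is impossible on an interval longer than $2r$. Hence $R''(p^*)>0$, and convexity gives $R(p^*+t)-R(p^*)\ge ct^2$ for $|t|\le2B$.

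Let $P_u$ be the law of $u-p^*-\zeta$, which is supported in $[-3r-3,3r+3]\subseteq\mathcal Y$. The first part of (7) follows. The second holds because $\sqrt{f_0}$ is Lipschitz and compactly supported.

Now let $k=\lceil C_3m\epsilon\rceil\le(C_3+1)m\epsilon$. Suppose that there is a cube on $x_0,\dots,x_k$ with gaps $g_i\ge C_2\sqrt\epsilon$. The constants are chosen in the order $\eta,C_3,C_2$.

For $i\ge1$, give $x_i$ mass $\mu_i=\eta/(mg_i^2)$, and give $x_0$ the remaining mass. This is possible if $C_2^2\ge\eta(C_3+1)$. Choose $h\in\mathcal H$ with $h(x_0)=u_0$ and with independent uniform values $h(x_i)\in\{u_i,v_i\}$. Draw the label at $x$ from $P_{h(x)}$.

Changing $h(x_i)$ changes the law of the $m$ examples by at most $Cm\mu_ig_i^2=C\eta$ in squared Hellinger distance. For small $\eta$, the total variation distance is then at most $\frac12$. So the output $f$ of any learner satisfies $\mathbb E(f(x_i)-h(x_i))^2\ge g_i^2/16$ for each $i\ge1$. By (7), its expected excess risk is at least
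$$c\sum_{i\ge1}\mu_ig_i^2=c\,\eta k/m\ge c\,\eta C_3\epsilon.$$
For large $C_3$ this contradicts (3). Hence $d(C_2\sqrt\epsilon)\le k$. ∎

## B Surrogate Losses for Binary Labels

Let labels lie in $\{\pm1\}$ and predictions in $[-B,B]$ with $B\ge2$. Keep $\mathcal H\subseteq[-1,1]^{\mathcal X}$, and let $\ell(p,y)=\chi(yp)$.

**Theorem 12.** *(a) If $\chi$ is twice continuously differentiable with $\chi'<0<\chi''$, as for the logistic and exponential losses, then Theorems 1 and 8 hold with $G(\epsilon)=\epsilon^{-1/2}$.*

*(b) For the hinge loss $\chi(t)=\max\{0,1-t\}$, Theorem 8 holds with $G(\epsilon)=1/\epsilon$ and with $1/(\epsilon^2\delta)$ in place of $1/(\epsilon\delta)$.*

*Proof.* (a) As a function of $p$, the loss is Lipschitz, smooth and strongly convex, and hence exp-concave. Take $\lambda=c\sqrt\epsilon$. Apart from these properties, the proof of Theorem 1 uses the loss only through (7) and Claim 5, so we verify those.

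Let $P_u$ give the label $+1$ probability $\chi'(-u)/(\chi'(u)+\chi'(-u))$. This probability is Lipschitz in $u$ and bounded away from $0$ and $1$. The risk under $P_u$ is minimized at $u$, and its excess at $p$ lies between $c(p-u)^2$ and $C(p-u)^2$. This gives (7).

For Claim 5, set $\nu_\xi=P_u+c\,\xi(\delta_1-\delta_{-1})$. The corresponding function $T(p)=c(\chi(-p)-\chi(p))$ has slope between two positive constants. Part (a) of the claim follows, with $\kappa$ a constant. For part (b), note that $W\ge\lambda$, so $|\xi|\le c\,\epsilon/W$ with a small enough $c$ gives
$$\Delta_\xi(p)\ge c(p-u)^2-C|\xi||p-u|\ge-C\xi^2\ge-\epsilon.$$

For Theorem 8, use uniformly random labels in Lemma 10. The prediction $0$ is then optimal, and the best hypothesis gains $\chi(0)-\chi(a)\ge ca$. Inequality (6) and Lemma 11 hold with $s(x,y)=y\chi'(yg(x))$, and the rest of the proof is unchanged.

(b) Uniformly random labels give transductive error at least $a$ for $\mathcal H=[-a,a]^k$ and $n\le k$. Take $a=2K\epsilon$. The hinge loss is linear on $[-1,1]$, so (6) holds with $g=0$, $s=-y$ and $\lambda=1$, and without the term $\epsilon$.

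By Lemma 11, the excess risk of the nudge is bounded by a variable with mean at most $K^2\epsilon^2(1+k/m)$ and variance at most $8/m$. For small $\epsilon$, Chebyshev's inequality shows that $m=C_K(\epsilon k+1/(\epsilon^2\delta))$ examples suffice. ∎

Part (b) shows that a kink alone does not bring the two models together. In Claim 5, real-valued labels let the adversary place the kink next to any prediction. Binary labels leave it at a fixed position.
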